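# An Exact Criterion for the Full Support of MacEachern's Dependent Dirichlet Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a dependent Dirichlet process has full weak support in the product topology. The atoms take values in a Polish space, and the dependence across predictors is arbitrary for both sticks and atoms. The criterion involves only the first term of the stick-breaking series. It follows from a two-sided estimate of the distance between the support and the whole space, and both sides of the estimate are of optimal order for a fixed number of predictors. When the supports of the centering distributions have no isolated points, the criterion becomes a covering condition that links the sticks near the origin to the atoms. For an explicit family of processes, it holds exactly when a given graph cannot be coloured with a given number of colours. We also give a necessary and sufficient condition for the full Hellinger support of location-scale mixtures with a continuous positive kernel. The same condition governs Kullback–Leibler support over densities satisfying an envelope condition.

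**Keywords:** Bayesian nonparametrics, Copulas, Weak support, Hellinger support, Kullback–Leibler support, Stick-breaking processes

## 1 Introduction

This paper is concerned with the support of priors for collections of probability measures $\{G_x:x\in\mathscr X\}$ indexed by predictors. The basic prior of this kind is the dependent Dirichlet process (DDP) of MacEachern (1999, 2000). It lets the sticks and atoms in Sethuraman's (1994) series for the Dirichlet process (Ferguson 1973) vary with $x$:

$$G_x=\sum_{i\ge1}W_i(x)\,\delta_{\theta_i(x)},\qquad W_i(x)=V_i(x)\prod_{j<i}\{1-V_j(x)\}. \tag{1}$$

Quintana et al. (2022) review the many models built on (1).

Barrientos, Jara and Quintana (2012, Theorem 1) proved that the DDP has full weak support when the copulas of the sticks and those of the atoms all have positive densities. They gave parallel results for the single-weights and single-atoms versions, for mixtures and for other stick-breaking processes. Iturriaga, Sing Long and Jara (2024) extended the theory to Polish spaces, working with full-support assumptions on the finite-dimensional laws, and also treated stronger topologies. Full support has since been established for logistic-beta sticks (Lee et al. 2024) and thinned sticks (D'Angelo, Nipoti and Ongaro 2025). These are all sufficient conditions. For a single species sampling prior, Bissiri and Ongaro (2014) found a necessary and sufficient one: in the proper case, the largest weight must be arbitrarily small with positive probability. To our knowledge, no such characterization is available for the general DDP, where one sequence of sticks and atoms has to approximate several targets at once.

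In this paper we give that characterization for the product topology, in quantitative form. For a finite set $R$ of predictors, let $h_R$ be the largest Wasserstein distance from a target collection to the support. Let $\kappa_R$ measure how badly a single weighted atom can fail to fit underneath a target, relative to its own size. Theorem 1 states that

$$\tfrac12\kappa_R^2\le h_R\le |R|\,\kappa_R\log(e/\kappa_R).$$

It requires no assumption on the copulas and allows discrete centering distributions. Thus full support holds if and only if every $\kappa_R$ vanishes.

In the absence of isolated points, Theorem 2 turns this into a covering condition. Theorem 3 shows that the covering reflects a real interaction between sticks and atoms. A DDP can have full support although neither its single-weights nor its single-atoms version does, and deciding full support is at least as hard as deciding that a graph is not 3-colourable.

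Section 2 defines the process. Section 3 contains the results on weak support, followed by those on mixtures and on more general sticks. Section 4 discusses what remains open.

## 2 Dependent Dirichlet processes

Let $\mathscr X$ be any set, and let $S$ be a Polish space with a complete metric $\rho\le1$. We write $\mathscr P(\Theta)$ for the Borel probability measures carried by a closed set $\Theta\subseteq S$.

**Definition 1.** *Let $V_1,V_2,\dots$ be i.i.d. processes on $\mathscr X$ with $V_i(x)\sim\mathrm{Beta}(1,\alpha_x)$, $\alpha_x>0$. Independently, let $\theta_1,\theta_2,\dots$ be i.i.d. $S$-valued processes with $\theta_i(x)\sim G_x^0$. The process (1) is a DDP. It has single weights if the $V_i$ do not vary with $x$, and single atoms if the $\theta_i$ do not.*

In the parameterization of Barrientos et al. (2012), $V_i(x)=1-\{1-U_i(x)\}^{1/\alpha_x}$, where the finite-dimensional laws of $U_i$ are copulas $C_R^V$. Real-valued atoms are described likewise by copulas $C_R^\theta$.

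Throughout, $R$ is a nonempty finite subset of $\mathscr X$ and $\Theta_x$ is the support of $G_x^0$. We denote by

$$K_R\subseteq[0,1]^R,\qquad \Lambda_R\subseteq\prod_{x\in R}\Theta_x,\qquad \Sigma_R\subseteq\prod_{x\in R}\mathscr P(\Theta_x)$$

the supports of $(V_1(x))_{x\in R}$, $(\theta_1(x))_{x\in R}$ and $(G_x)_{x\in R}$, the last for the weak topology. For $I\subseteq R$, the projection of $K_R\times\Lambda_R$ is a dense subset of $K_I\times\Lambda_I$. We put $\|v\|_I=\max_{x\in I}v_x$, with $\|v\|_\emptyset=0$.

## 3 The main results

### 3.1 Preliminaries

We treat the process and its mixtures together. Each of the two settings below specifies a space $\mathscr Y$, probability measures $\Psi_a$ on $\mathscr Y$ for $a\in S$, test functions $\mathscr F$, and sets of targets $\mathscr T_x$.

- **(W)** $\mathscr Y=S$ and $\Psi_a=\delta_a$. The class $\mathscr F$ consists of the 1-Lipschitz functions into $[0,1]$, and $\mathscr T_x=\mathscr P(\Theta_x)$.
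- **(M)** $\mathscr Y=\mathbb R^q$ and $\Psi_a$ has a Lebesgue density $\psi_a$, with $a\mapsto\psi_a$ continuous into $L^1$. The class $\mathscr F$ consists of all Borel functions into $[0,1]$, and $\mathscr T_x$ of all absolutely continuous probability measures.

For finite measures let $d(\mu,\nu)=\sup_{f\in\mathscr F}|\int f\,d\mu-\int f\,d\nu|$. This distance is positively homogeneous and subadditive. Between measures of equal mass it is at most that mass. In (W) it is then the Wasserstein distance, which metrizes weak convergence. In (M) it is half the $L^1$ distance, which induces the Hellinger topology.

The map $H\mapsto\Psi H=\int\Psi_a\,H(da)$ is continuous from the weak topology to $d$, by Skorokhod's representation and bounded convergence. We say that the model has *full support* if, for every $R$, every $P\in\prod_{x\in R}\mathscr T_x$ and every $\epsilon>0$,

$$\Pr\{d(\Psi G_x,P_x)<\epsilon\text{ for all }x\in R\}>0.$$

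This is full weak support in (W) and full Hellinger support in (M), both for the product topology. It holds if and only if

$$h_R=\sup_{P\in\prod_{x\in R}\mathscr T_x}\ \inf_{H\in\Sigma_R}\ \sum_{x\in R}d(\Psi H_x,P_x)$$

vanishes for every $R$. In (W), $h_R$ is the Hausdorff distance between $\Sigma_R$ and the whole space.

Call a sequence $(v_i,a_i)_{i\ge1}$ in $K_R\times\Lambda_R$ *proper* if the weights $w_{i,x}=v_{i,x}\prod_{j<i}(1-v_{j,x})$ sum to one for each $x\in R$. Such a sequence *generates* the collection $H_x=\sum_iw_{i,x}\delta_{a_{i,x}}$.

**Lemma 1.** *$\Sigma_R$ is the closure of the set of collections generated by proper sequences. In particular, if $H\in\Sigma_R$ and $(v,a)\in K_R\times\Lambda_R$, then $(v_x\delta_{a_x}+(1-v_x)H_x)_{x\in R}\in\Sigma_R$.*

**Proof:** Almost surely $(G_x)_{x\in R}$ is generated by a proper sequence, which gives one inclusion. Conversely, let a proper sequence generate $H$, and choose $N$ such that its first $N$ weights sum to more than $1-\epsilon$ at each $x\in R$. By independence, with positive probability the first $N$ sticks and atoms are so close to those of the sequence that their weights also sum to more than $1-\epsilon$ and the two truncated series are within $\epsilon$ in the distance of (W). Then $G_x$ and $H_x$ are within $3\epsilon$, so $H\in\Sigma_R$. The last claim follows by placing $(v,a)$ in front of a proper sequence and taking limits. □

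For $v\in[0,1]$, $a\in S$ and $Q\in\mathscr T_x$, define the cost of fitting $v\Psi_a$ underneath $Q$ by

$$c(v,a;Q)=\inf\{d(\nu,v\Psi_a):0\le\nu\le Q,\ \nu(\mathscr Y)=v\}.$$

In (W), $c/v$ is the order-one version of the distance to a measure of Chazal, Cohen-Steiner and Mérigot (2011).

**Lemma 2.** *The infimum is attained. With $p$ denoting the density of $Q$ in (M),*

$$c(v,a;Q)=\begin{cases}\int_0^1\big(v-Q\{y:\rho(a,y)\le t\}\big)_+\,dt&\text{in (W)},\\[2pt] \int(v\psi_a-p)_+\,dy&\text{in (M)}.\end{cases}$$

*The cost lies in $[0,v]$, is continuous in $(v,a)$, and is nondecreasing and 1-Lipschitz in $v$. For any probability weights $(w_i)$ and points $(a_i)$,*

$$\sum_ic(w_i,a_i;Q)\le d\Big(\sum_iw_i\Psi_{a_i},Q\Big). \tag{2}$$

**Proof:** In (W), $d(\nu,v\delta_a)=\int\rho(a,y)\,\nu(dy)=\int_0^1\nu\{\rho(a,\cdot)>t\}\,dt$. The integrand is at least $(v-Q\{\rho(a,\cdot)\le t\})_+$, with equality when $\nu$ is the part of $Q$ of mass $v$ nearest to $a$. The first expression also shows that $c$ is 1-Lipschitz in $a$. For (2), take an optimal coupling $\pi$ of $\sum_iw_i\delta_{a_i}$ and $Q$. The measures $\nu_i=w_i\,\pi(\cdot\mid a_i)$ have mass $w_i$ and sum to $Q$, and their costs add up to the right side of (2).

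In (M), every competitor $\nu$ has $d(\nu,v\Psi_a)\ge\int(v\psi_a-p)_+$. Equality holds for any density of mass $v$ lying between $\min(v\psi_a,p)$ and $p$. Inequality (2) follows from $\sum_i(u_i-p)_+\le(\sum_iu_i-p)_+$ for $u_i\ge0$. The other claims follow from the formulas. □

Finally, for nonempty $I\subseteq R$ and $P\in\prod_{x\in I}\mathscr T_x$, put

$$\kappa(I,P)=\inf_{\substack{(v,a)\in K_I\times\Lambda_I\\ v\ne0}}\frac{\sum_{x\in I}c(v_x,a_x;P_x)}{\sum_{x\in I}v_x},\qquad \kappa_R=\max_{\emptyset\ne I\subseteq R}\ \sup_P\ \kappa(I,P).$$

These numbers lie in $[0,1]$.

### 3.2 Weak support

The following theorem is our main result. We read $0\log(e/0)$ as $0$.

**Theorem 1.** *For every DDP and every $R$, in either setting,*

$$\tfrac12\kappa_R^2\le h_R\le|R|\,\kappa_R\log(e/\kappa_R). \tag{3}$$

*Consequently, the model has full support if and only if, for every $R$, every $P\in\prod_{x\in R}\mathscr T_x$ and every $\epsilon>0$,*

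$$\Pr\Big\{\sum_{x\in R}c\big(V_1(x),\theta_1(x);P_x\big)<\epsilon\sum_{x\in R}V_1(x)\Big\}>0. \tag{4}$$

**Proof:** By continuity of $c$, (4) holds for all $\epsilon$ exactly when $\kappa(R,P)=0$. It therefore suffices to prove (3).

*Lower bound.* Fix $I\subseteq R$ and a target $P$ on $R$, and write $\kappa=\kappa(I,(P_x)_{x\in I})$. Let $H$ be generated by a proper sequence. Put $s_i=\sum_{x\in I}v_{i,x}$ and $t_i=s_1+\dots+s_i$, with $t_0=0$. For $x\in I$,

$$0\le v_{i,x}-w_{i,x}\le v_{i,x}\sum_{j<i}v_{j,x}\le v_{i,x}\,t_{i-1}.$$

Since $c$ is 1-Lipschitz in $v$,

$$\sum_{x\in I}c(w_{i,x},a_{i,x};P_x)\ge\sum_{x\in I}c(v_{i,x},a_{i,x};P_x)-s_it_{i-1}\ge s_i(\kappa-t_{i-1}).$$

The left side is also nonnegative. Properness gives $\lim_it_i\ge1\ge\kappa$. Summing over $i$ and using (2),

$$\sum_{x\in I}d(\Psi H_x,P_x)\ge\sum_is_i(\kappa-t_{i-1})_+\ge\int_0^\kappa(\kappa-t)\,dt=\frac{\kappa^2}2.$$

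By Lemma 1 this extends to all $H\in\Sigma_R$. Taking the supremum over $I$ and $P$ proves the lower bound.

*Upper bound.* Since $h_R\le|R|$, we may assume $\kappa_R<1$. Fix $\lambda\in(\kappa_R,1)$, $\eta>0$ and a target $P$. Let $\mathscr M$ be the set of collections $m=(m_x)_{x\in R}$ of measures with $0\le m_x\le P_x$. It is complete for the sum $\|\cdot\|$ of the total variation norms. We regard $m$ as the part of the target still to be matched. With $r_x=m_x(\mathscr Y)$, define

$$F(m)=\inf_{H\in\Sigma_R}\sum_{x\in R}d(m_x,\,r_x\Psi H_x).$$

The function $F$ is Lipschitz on $\mathscr M$, and $0\le F(m)\le\sum_xr_x$.

Suppose that $(v,a)\in K_R\times\Lambda_R$ and that $0\le\nu_x\le m_x$ has mass $r_xv_x$ for each $x$. The last claim of Lemma 1 and the subadditivity of $d$ give

$$F(m)\le\sum_{x\in R}d(\nu_x,\,r_xv_x\Psi_{a_x})+F(m-\nu). \tag{5}$$

Let $\phi(r)=\int_0^r\min(1,\lambda/t)\,dt$. Then $\phi(r)=r$ for $r\le\lambda$, $\phi(1)=\lambda\log(e/\lambda)$, and

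$$\phi(r)-\phi(r(1-v))\ge v\min(r,\lambda),\qquad r,v\in[0,1]. \tag{6}$$

The function $\Phi(m)=F(m)-\sum_x\{\phi(r_x)+\eta r_x\}$ is bounded and continuous on the complete space $\mathscr M$. Ekeland's (1974) variational principle therefore provides $m\in\mathscr M$ such that

$$\Phi(m)\ge\Phi(P),\qquad\Phi(m')\le\Phi(m)+\eta\|m'-m\|\quad\text{for all }m'\in\mathscr M. \tag{7}$$

We claim that $I=\{x:r_x>\lambda\}$ is empty for this $m$. Suppose not. For $x\in I$, the measure $Q_x=m_x/r_x$ belongs to $\mathscr T_x$, so $\kappa(I,Q)<\lambda$. By continuity of $c$ and density of the projection, there is $(v,a)\in K_R\times\Lambda_R$ with

$$\sum_{x\in I}c(v_x,a_x;Q_x)<\lambda\sum_{x\in I}v_x.$$

For $x\in I$, let $\nu_x$ be $r_x$ times a minimizer in the definition of $c(v_x,a_x;Q_x)$. For $x\notin I$, let $\nu_x=v_xm_x$. Since $r_x\le1$,

$$\sum_{x\in R}d(\nu_x,r_xv_x\Psi_{a_x})<\lambda\sum_{x\in I}v_x+\sum_{x\in R\setminus I}r_xv_x=\sum_{x\in R}v_x\min(r_x,\lambda).$$

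Together with (5) and (6), this yields $\Phi(m-\nu)>\Phi(m)+\eta\|\nu\|$, contradicting (7).

Thus every $r_x\le\lambda$, and so $\Phi(P)\le\Phi(m)\le0$. In other words, $F(P)\le|R|\{\lambda\log(e/\lambda)+\eta\}$. Let $\eta\downarrow0$ and $\lambda\downarrow\kappa_R$, and take the supremum over $P$. □

Passing from an infinitesimal condition to a global conclusion by an ordering or variational principle is a classical device in the theory of flow invariance (Brezis and Browder 1976). Here the potential $\phi$ pays for the predictors whose sticks are nearly exhausted.

For the rest of this subsection we work in (W). The next two examples show that neither order in (3) can be improved. Both have single atoms on $S=\{0,1\}$, with $\rho(0,1)=1$ and $G^0$ uniform.

**Example 1 (the logarithm is needed).** Let $R=\{1,2\}$ and $0<\tau<1$. Let $V_1=(1-e^{-X},1-e^{-\tau X})$ with $X$ standard exponential. Taking $X$ small and placing the atom where $P_1$ has mass shows that $\kappa_R\le\tau$.

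The weights of a proper sequence are the masses that the densities $e^{-t}$ and $\tau e^{-\tau t}$ give to a common partition of $[0,\infty)$. For the target $(\delta_0,\delta_1)$, each atom is misplaced at one of the two predictors. Hence

$$h_R\ge\int_0^\infty\min(e^{-t},\tau e^{-\tau t})\,dt\ge\int_0^{\log(1/\tau)}\tau e^{-\tau t}\,dt=1-\tau^\tau.$$

So $h_R\ge(1-o(1))\,\kappa_R\log(e/\kappa_R)$ as $\tau\to0$.

**Example 2 (the square is needed).** Let $R=\{1,2,3\}$, $0<\tau\le1/8$, $b=\frac12+\tau$ and $\alpha=(1,1/\tau,1/\tau)$. When $U_1(1)<b$, set $U_1(2)=U_1(3)=U_1(1)/b$. Otherwise draw $U_1(2)$ and $U_1(3)$ independently and uniformly. Then $K_R$ is the union of the box $[b,1]\times[0,1]^2$ and the curve

$$v_2=v_3=1-(1-v_1/b)^\tau\ge\tau v_1,\qquad 0\le v_1\le b.$$

For the target $(\frac12\delta_0+\frac12\delta_1,\delta_0,\delta_1)$, the total cost is at least $\tau$ on the box and at least $v_2$ on the curve. Thus $\kappa_R\ge\tau/3$.

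Now apply (5) to an arbitrary target. If $P_1$ has an atom of mass at least $b$, points of the box remove the atoms of $P_1$, $P_2$ and $P_3$ in turn, at no cost. If it has none, first use the point of the curve with $v_1=2\tau$ to remove mass from the lighter atom of $P_1$. This costs at most $2v_2\le16\tau^2$, and the heavier atom then has relative mass at least $1/(2-4\tau)\ge b$. Therefore $h_R\le16\tau^2\le144\,\kappa_R^2$, and $\kappa_R\to0$ as $\tau\to0$ by (3).

To make the criterion more explicit, we isolate the relevant feature of the sticks.

**Definition 2.** *A set $I\subseteq R$ is dominant in $R$ if, for every $\epsilon>0$, some $v\in K_R$ satisfies*

$$\|v\|_R<\epsilon\qquad\text{and}\qquad\|v\|_{R\setminus I}<\epsilon\|v\|_I.$$

Thus all sticks can be small while those outside $I$ are of smaller order. The empty set is never dominant, and supersets of dominant sets are dominant. Because $R$ has finitely many subsets, there is $\epsilon_R\in(0,1]$ with the following property.

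**(D)** If $v\in K_R$, $0<\|v\|_R<\epsilon_R$ and $J$ is not dominant in $R$, then $v_x\ge\epsilon_R\|v\|_R$ for some $x\in R\setminus J$.

**Theorem 2.** *A DDP has full weak support if, for every $R$,*

$$\prod_{x\in R}\Theta_x=\bigcup_{I\text{ dominant in }R}\Big\{a\in\prod_{x\in R}\Theta_x:(a_x)_{x\in I}\in\Lambda_I\Big\}. \tag{8}$$

*If no $\Theta_x$ has an isolated point, this condition is also necessary.*

**Proof:** *Sufficiency.* Given $P$, pick $a_x$ in the support of $P_x$ and a dominant $I$ with $(a_x)_{x\in I}\in\Lambda_I$. For $t>0$, choose $b\in\Lambda_R$ with $\rho(a_x,b_x)<t$ for $x\in I$. Take $v$ as in Definition 2, with $\epsilon\le t$ and $\epsilon\le\min_xP_x\{\rho(a_x,\cdot)<t\}$. Then $c(v_x,b_x;P_x)\le2tv_x$ for $x\in I$, and $c(v_x,b_x;P_x)\le v_x\le t\|v\|_I$ for $x\notin I$. Hence $\kappa(R,P)\le(2+|R|)t$. As $t$ is arbitrary, Theorem 1 applies.

*Necessity.* Let $a$ lie outside the union in (8). The sets $\Lambda_I$ are closed, so there is $t>0$ such that, for every $b\in\Lambda_R$, the set $J_b=\{x:\rho(a_x,b_x)<2t\}$ is not dominant. Since $a_x$ is not isolated, we can let $P_x$ be uniform on $N\ge2/\epsilon_R$ distinct points of $\Theta_x$ within distance $t$ of $a_x$. Choose $\eta>0$ such that these points are more than $2\eta$ apart. By Lemma 2,

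$$c(v_x,b_x;P_x)\ge\eta\,(v_x-1/N)\quad\text{for all }x,\qquad c(v_x,b_x;P_x)\ge tv_x\quad\text{for }x\notin J_b.$$

Let $(v,b)\in K_R\times\Lambda_R$ with $v\ne0$. If $\|v\|_R\ge\epsilon_R$, the first inequality gives a total cost of at least $\eta\|v\|_R/2$. Otherwise the second inequality and (D) give at least $t\epsilon_R\|v\|_R$. Thus $\kappa(R,P)\ge\min(\eta/2,t\epsilon_R)/|R|>0$, and the support is not full. □

Theorems 1–3 of Barrientos et al. (2012) correspond to the two extreme ways of satisfying (8). If the stick copulas have positive densities, every singleton is dominant and one singleton already gives the covering. With single weights, $R$ is dominant and their hypothesis gives $\Lambda_R=\prod_x\Theta_x$.

**Corollary 1.** *Let $S=\mathbb R$, and let each $G_x^0$ be nonatomic with an interval as its support. The DDP has full weak support if and only if, for every $R$,*

$$[0,1]^R=\bigcup_I\{u\in[0,1]^R:(u_x)_{x\in I}\in\operatorname{supp}C_I^\theta\},$$

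*where $I$ ranges over the sets that are dominant when $K_R$ is replaced by $\operatorname{supp}C_R^V$. Within this class, full support depends on the copulas alone.*

**Proof:** The map $u\mapsto1-(1-u)^{1/\alpha_x}$ is a homeomorphism of $[0,1]$, and its ratio to $u$ is bounded above and away from zero. It therefore preserves dominance. The distribution function of $G_x^0$ maps the interior of $\Theta_x$ homeomorphically onto $(0,1)$, and under these maps $\Lambda_I$ corresponds to $\operatorname{supp}C_I^\theta$ on the interiors. Both unions are closed, so it suffices to check either covering on the interior. □

When there are isolated points, large sticks can be useful and the precision parameters can matter.

**Corollary 2.** *Suppose that $\Lambda_R=\prod_{x\in R}\Theta_x$ for every $R$, and let $n_x\le\infty$ be the number of points of $\Theta_x$. The DDP has full weak support if and only if $K_R$ meets $\prod_{x\in R}[0,1/n_x]$ for every $R$.*

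**Proof:** Let $v$ lie in the intersection, and let $P$ be a target. If $v=0$, then $R$ is dominant, because Beta variables are positive almost surely. The proof of Theorem 2 then gives $\kappa(R,P)=0$. If $v\ne0$, let $a_x$ be a heaviest atom of $P_x$ whenever $n_x<\infty$. All costs are then zero.

If the intersection is empty, compactness gives $\gamma>0$ with $\max_x(v_x-1/n_x)\ge2\gamma$ on $K_R$. Let $P_x$ be uniform on $\Theta_x$ if that set is finite, and uniform on finitely many, but at least $1/\gamma$, of its points otherwise. With $\eta$ as in the proof of Theorem 2, the total cost is always at least $\eta\gamma$. Hence $\kappa(R,P)>0$. □

For instance, take two predictors with a common precision $\alpha$, countermonotone sticks $U_1(2)=1-U_1(1)$, and independent atoms uniform on $n\ge2$ points. The support is full exactly when $(1-1/n)^\alpha\le1/2$.

We now show that intermediate sets $I$ are needed in (8), and that several may be needed together. Let $(\mathscr X,\mathscr E)$ be a finite connected graph with at least one edge, and let $L\ge2$ be an integer. Take the following independent uniform variables:

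- $B$ on $\{0,\dots,L-1\}$ and $E$ on $\mathscr E\cup\{\emptyset\}$;
- $Y$ and $\xi_x$ on $(0,1)$, and $\zeta_x$ on $(\frac12,1)$, for $x\in\mathscr X$.

Put

$$\theta_1(x)=\frac{B+\xi_x}L,\qquad Z(x)=\begin{cases}\zeta_xY,&x\in E,\\ \zeta_xY^2,&x\notin E,\end{cases}\qquad U_1(x)=F_x(Z(x)),$$

where $F_x$ is the distribution function of $Z(x)$. For any $\alpha_x>0$, this defines a DDP with uniform centering distributions on $[0,1]$. Both of its copulas are absolutely continuous, because $\theta_1$ and $Z$ have joint densities.

**Theorem 3.** *For this DDP the following statements hold.*

*(i) Its restriction to any nonempty proper subset of $\mathscr X$ has full weak support.*

*(ii) It has full weak support if and only if the graph has no proper colouring with $L$ colours.*

*(iii) Neither the single-weights DDP with the same atoms nor the single-atoms DDP with the same sticks and uniform centering has full weak support.*

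**Proof:** Considering the event $E=\emptyset$ and the bound $Z(x)\ge Y^2/2$, we get

$$\frac{\sqrt z}{|\mathscr E|+1}\le F_x(z)\le\sqrt{2z},\qquad0\le z\le1.$$

Up to factors bounded above and away from zero, $V_1(x)$ therefore equals $\sqrt Y$ for $x\in E$ and $Y$ for $x\notin E$. Letting $Y$ be small shows that $e\cap R$ is dominant in $R$ whenever the edge $e$ meets $R$.

If $R\ne\mathscr X$, connectedness gives an edge with exactly one endpoint in $R$. A singleton is then dominant, and (8) holds. This proves (i).

If $I$ contains no edge, then for every value of $E$ some vertex outside $I$ has a stick comparable to $\|V_1\|_{\mathscr X}$. So the sets dominant in $\mathscr X$ are exactly those that contain an edge. Moreover,

$$\Lambda_I=\bigcup_{j=0}^{L-1}\Big[\frac jL,\frac{j+1}L\Big]^I.$$

For $R=\mathscr X$, condition (8) thus says that every $a\in[0,1]^{\mathscr X}$ places the two ends of some edge in a common one of these $L$ intervals. If there is no proper colouring, this follows by colouring $x$ with an interval containing $a_x$. If there is one, it fails when $a_x$ is the midpoint of the interval given by the colour of $x$. Theorem 2 now gives (ii).

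With single weights, only $\mathscr X$ is dominant in $\mathscr X$, and $\Lambda_{\mathscr X}\ne[0,1]^{\mathscr X}$. With single atoms, a point with distinct coordinates can be covered only by a singleton, and no singleton is dominant in $\mathscr X$. This proves (iii). □

The triangle with $L=2$ already gives a DDP whose full support is lost under either simplification. Since 3-colourability is NP-complete (Garey, Johnson and Stockmeyer 1976), deciding full support in this family, with the graph as input and $L=3$, is coNP-complete.

### 3.3 The support of location-scale mixtures

Let $S=\mathbb R^q\times(0,\infty)$ and $\psi_{(\mu,\sigma)}(y)=\sigma^{-q}k((y-\mu)/\sigma)$, where $k$ is a continuous, strictly positive density. By Scheffé's lemma this is an instance of (M). We write $f_H$ for the density of $\Psi H$.

**Theorem 4.** *The Hellinger support of $\{f_{G_x}:x\in\mathscr X\}$ contains every collection of Lebesgue densities if and only if the following holds. For every $R$ and all Borel sets $A_x\subseteq\mathbb R^q$, $x\in R$, of positive Lebesgue measure, some $I$ dominant in $R$ satisfies*

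$$\sup_{a\in\Lambda_I}\ \min_{x\in I}\ \Psi_{a_x}(A_x)=1. \tag{9}$$

**Proof:** *Sufficiency.* Let $P_x$ have density $p_x$, and choose $I$ for the sets $A_x=\{p_x>0\}$. Given $t>0$, there is $a\in\Lambda_R$ with $\Psi_{a_x}(A_x^c)<t$ for $x\in I$. By dominated convergence, as $s\downarrow0$,

$$c(s,a_x;P_x)/s=\int(\psi_{a_x}-p_x/s)_+\,dy\longrightarrow\Psi_{a_x}(A_x^c).$$

Take $v$ as in Definition 2, with $\epsilon\le t$ small enough that $c(v_x,a_x;P_x)\le tv_x$ for $x\in I$. Then $\kappa(R,P)\le(1+|R|)t$, and Theorem 1 applies.

*Necessity.* Suppose the condition fails for $R$ and $(A_x)$. Shrinking the sets, we may take them bounded. There is $t>0$ such that, for every $a\in\Lambda_R$, the set $J_a=\{x:\Psi_{a_x}(A_x)>1-t\}$ is not dominant. Let $P_x$ be uniform on $A_x$, and let $(v,a)\in K_R\times\Lambda_R$ with $v\ne0$.

If $\|v\|_R\ge\epsilon_R$, Lemma 3 in Appendix A bounds the total cost below by a positive constant. Otherwise (D) provides $x\notin J_a$ with

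$$c(v_x,a_x;P_x)\ge v_x\Psi_{a_x}(A_x^c)\ge t\epsilon_R\|v\|_R.$$

Hence $\kappa(R,P)>0$. □

Full weak support of the mixing process is not necessary here. Take single weights, locations whose finite-dimensional laws have full support, and an independent scale that is common to all predictors and has support $(0,\infty)$. Then (8) fails for $|R|\ge2$. However, (9) holds with $I=R$, as one sees by taking $\mu_x$ to be a Lebesgue density point of $A_x$ and letting $\sigma\to0$.

Call a density $f$ *admissible at $x$* if there is an open set $O\subseteq S$ with $G_x^0(O)>0$ such that

$$\int f\log_+(f/g_O)\,dy<\infty,\qquad g_O=\inf_{a\in O}\psi_a.$$

Envelope conditions of this type are standard (Wu and Ghosal 2008). For the normal kernel, it suffices that $f$ have a finite second moment and $\int f\log_+f<\infty$.

**Theorem 5.** *The condition of Theorem 4 holds if and only if, for every $R$, all densities $f_x$ admissible at $x\in R$, and every $\epsilon>0$,*

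$$\Pr\Big\{\int f_x\log(f_x/f_{G_x})\,dy<\epsilon\ \text{ for all }x\in R\Big\}>0. \tag{10}$$

**Proof:** Bounded densities with bounded support are admissible, as one sees by taking $O$ relatively compact. They are dense in $L^1$ among all densities. By Pinsker's inequality, (10) therefore implies full Hellinger support.

Conversely, assume full Hellinger support. Let $O_x$ be the open set associated with $f_x$, let $T=|R|$, and fix $0<\eta\le1/(16T^2)$. Choose densities $p_x$ with bounded support such that $\|p_x-f_x\|_1\le\eta$. By Lemma 3,

$$\gamma=\min_{x\in R}\ \inf_{a\in S}\int(\eta\psi_a-p_x)_+\,dy>0.$$

By Lemma 1, some proper sequence generates $H$ with $\|f_{H_x}-p_x\|_1<\min(\eta,\gamma)$ for all $x\in R$. The definition of $\gamma$ forces all its weights $w_{i,x}$ to be smaller than $\eta$.

Put $w_i^*=\sum_xw_{i,x}$, so that $\sum_iw_i^*=T$. We select disjoint index sets $N_x$, one predictor at a time, such that

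$$\sum_{i\in N_x}w_{i,x}\ge\eta,\qquad\sum_{i\in N_x}w_i^*\le4T\eta.$$

At the turn of $x$, the sets already selected have $w^*$-mass at most $4T^2\eta\le1/4$. The other indices thus carry weight at least $3/4$ at $x$. From them we can form at least $1/(4\eta)$ disjoint groups, each with weight in $[\eta,2\eta)$ at $x$. One of these groups has $w^*$-mass at most $4T\eta$, and we take it as $N_x$.

For $i\in N_x$, replace $a_i$ by a point of $\Lambda_R$ whose $x$-coordinate lies in $O_x$. The new sequence is still proper. It generates $H'\in\Sigma_R$ with $H'_x(O_x)\ge\eta$ and $\|f_{H'_x}-f_x\|_1<\delta$, where $\delta=10T^2\eta$. Consequently, the weakly open event

$$\{G_x(O_x)>\eta/2\text{ and }\|f_{G_x}-f_x\|_1<\delta\text{ for all }x\in R\}$$

has positive probability.

On this event, fix $x$ and write $f=f_x$, $u=f_{G_x}$, $g=g_{O_x}$ and $D=\{f>2u\}$. Then $u\ge\eta g/2$ and $\int_Df\le2\delta$. Outside $D$ we have $f\log(f/u)\le2(f-u)_+$. Therefore

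$$\int f\log\frac fu\le2\delta+2\delta\log\frac2\eta+\sup\Big\{\int_Af\log_+\frac fg:\int_Af\le2\delta\Big\}.$$

By admissibility, the right side tends to zero with $\eta$. □

### 3.4 Extensions to other stick-breaking processes

The Beta marginals are not needed for the general criteria.

**Theorem 6.** *In (1), let the $V_i$ be independent $[0,1]$-valued processes, independent of the i.i.d. atom processes. Assume that $\sum_iW_i(x)=1$ almost surely for each $x$, and that, for each $R$, the support $K_R$ of $(V_i(x))_{x\in R}$ does not depend on $i$. Then Theorems 1, 2, 4 and 5 remain valid.*

**Proof:** The proof of Lemma 1 uses only these assumptions. In the proofs of the four theorems, the law of the sticks enters only through $K_R$ and that lemma. □

This includes the processes in Theorems 6–8 of Barrientos et al. (2012), for which $K_R$ is the whole cube or its diagonal. It also includes the independent Bernoulli thinning of D'Angelo et al. (2025), for which $K_R$ contains the coordinate segments and every singleton is dominant.

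## 4 Concluding remarks

In the product topology, whether a DDP has full support is decided by the law of one stick and one atom. Without isolated points, the sticks determine which groups of predictors can receive mass while the others wait. The atoms must then reach each configuration on at least one such group.

Two questions remain open. First, our upper bound grows with $|R|$, so it does not give a criterion for topologies that are uniform in the predictor, such as the compact-open topology studied by Iturriaga et al. (2024). Second, Theorem 6 does not cover sticks that are dependent across $i$, such as those studied for a single measure by Gil-Leyva et al. (2026), or sticks whose joint supports change with $i$.

## Appendix A

**Lemma 3.** *Let $\psi_a$ be as in Section 3.3, let $p$ be a density with bounded support, and let $v>0$. Then $\inf_{a\in S}\int(v\psi_a-p)_+\,dy>0$.*

**Proof:** Suppose the integral tends to zero along $a_j=(\mu_j,\sigma_j)$. Then

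$$v\Psi_{a_j}(A_j)\le\int_{A_j}p\,dy+o(1)$$

for any Borel sets $A_j$. In particular, $\Psi_{a_j}(A)\to1$ for a ball $A$ containing the support of $p$.

If $\sigma_j\to\infty$ along a subsequence, then $\Psi_{a_j}(A)$ is the integral of $k$ over a set whose measure tends to zero, which is impossible. So $(\sigma_j)$ is bounded, and $\Psi_{a_j}(A)\to1$ then forces $(\mu_j)$ to be bounded.

If $\sigma_j\to0$ along a subsequence, the balls $A_j$ with centre $\mu_j$ and radius $\sqrt{\sigma_j}$ satisfy $\Psi_{a_j}(A_j)\to1$ and $\int_{A_j}p\to0$. This is again impossible.

Hence a subsequence converges to some $a\in S$. By continuity in $L^1$, $v\psi_a\le p$ almost everywhere. This contradicts the strict positivity of $\psi_a$ outside $A$. □
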